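\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\softO}{O^{\sim}}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\elim}{Eliminate}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{A simple, deterministic algorithm for the Hermite normal form\\
of a nonsingular polynomial matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular, of degree at most $d$ with
$d\ge1$, over an arbitrary field $\K$. A theorem of Zhou and Labahn states that
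the Hermite normal form of $\mat F$ can be computed deterministically in
$\softO(n^\omega d)$ field operations, where $\omega$ is an exponent for matrix
multiplication and $\softO$ hides logarithmic factors. We give a short proof
which assumes only fast arithmetic for polynomials and constant matrices. It
needs no column bases, column reduction or high-order lifting. A single recursion
produces both kernel bases and the diagonal of the Hermite form, the latter in
$\softO(n^\omega(s+1))$ operations when $\mat F$ has average column degree $s$.
The kernel bases give the first terms of the fractional part of $\mat F^{-1}$,
and one order basis then gives the whole form.
\end{abstract}

\section{Introduction}

The module generated by the columns of a nonsingular matrix
$\mat F\in\K[x]^{n\times n}$ has exactly one basis of the shape
\[
\mat H=\begin{bmatrix}
h_{11}&&\\ \vdots&\ddots&\\ h_{n1}&\cdots&h_{nn}
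\end{bmatrix},
\qquad h_{ii}\text{ monic},\qquad \deg h_{ij}<\deg h_{ii}\ \text{ for } j<i .
\]
This basis is the (column) Hermite normal form of $\mat F$.

For input of degree $d$, the algorithms of Hafner and McCurley \cite{HM91},
Storjohann and Labahn \cite{SL96} and Villard \cite{Vil96} find $\mat H$ in
$\softO(n^{\omega+1}d)$ field operations, and that of Mulders and Storjohann
\cite{MS03} in $O(n^3d^2)$. Gupta and Storjohann \cite{GS11} proposed finding the
diagonal first and then using its degrees to solve for the other entries. Their
algorithm is randomized, with expected cost $\softO(n^3d)$, later lowered to
$\softO(n^\omega d)$ in \cite{Gup11}. The deterministic bound $\softO(n^\omega d)$
is due to Zhou and Labahn \cite{ZL16}. Labahn, Neiger and Zhou \cite{LNZ17}
simplified the second step and refined the bound for unbalanced degrees. Theirs
is the simplest earlier proof that we know, and it is still the reference for
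general matrices in recent work \cite{BNP26}.

The proof in \cite{LNZ17} rests on three algorithms, each the subject of a
separate paper. The diagonal is found with minimal kernel bases \cite{ZLS12} and
column bases \cite{ZL13}. The other entries are found with deterministic column
reduction \cite{GSSV12}, which in turn combines triangular $x$-basis
decompositions, high-order lifting \cite{Sto03} and order bases. The proof in
\cite{ZL16} also uses kernel bases, column bases, a column reduced input and
high-order lifting.

In this paper we prove the same theorem without calling any of these three
algorithms. We keep the recursion behind the first, in a modified form which we
prove in full, and two observations make the other two unnecessary.
\begin{itemize}
\item If the kernel recursion of Zhou, Labahn and Storjohann \cite{ZLS12} is made
to cancel leading coefficients rather than trailing ones, then its order basis
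steps become unimodular. The diagonal entries of $\mat H$ are then the
$1\times1$ matrices at its leaves. One inequality, (\ref{eq:count}) below,
controls all dimensions and degrees, and minimality of the kernel bases plays no
role.
\item A polynomial vector $\mat p$ lies in the column module of $\mat F$ exactly
when $\mat F^{-1}\mat p$ has no terms in $x^{-1},\dots,x^{-d}$. This holds whether
or not $\mat F$ is reduced. The terms of $\mat F^{-1}$ needed for the test come
directly from kernel bases, and the polynomial part of $\mat F^{-1}$, which can
be too large to write down, is never formed.
\end{itemize}

The cost bounds are not new, and several of our devices are borrowed. The two
step plan and the final normalization are from \cite{GS11}. Reversed order bases
were used for matrix gcds in \cite{BL00} and for unimodular completion in
\cite{ZL14}. The block diagonalization in Section~\ref{sec:expand} is that of the
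inversion algorithms in \cite{JV05,ZLS15}; we truncate it in the manner of a
scaled remainder tree \cite{Ber04}. Recovering a basis from a piece of the
expansion of $\mat F^{-1}$ goes back to \cite{GJV03}, and cutting long polynomials
into short ones is the partial linearization of \cite{Sto06,GSSV12}.

Section~\ref{sec:prelim} recalls, with proofs, two standard tools.
Section~\ref{sec:diag} finds the diagonal of $\mat H$ and
Section~\ref{sec:hermite} finds the other entries. Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations and zero tests in $\K$, and fix $\omega\ge2$ such
that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Only three
cost bounds are taken from the literature. Two $n\times n$ matrices of degree less
than $e$ can be multiplied in $\softO(n^\omega e)$ operations \cite{CK91}. The
first $e$ terms of the inverse of a scalar power series with nonzero constant term
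cost $\softO(e)$ \cite[Chapter~9]{GG13}. The reduced row echelon form of a constant
matrix with dimensions $O(n)$, and so also an inverse, costs $\softO(n^\omega)$
\cite{KG85}.

\subsection{Shifted Degrees and Products}

A \emph{shift} is an integer vector $\vec s$. We write $|\vec s|$ for the sum of
its entries and $x^{\vec s}=\diag(x^{s_1},x^{s_2},\dots)$. Shifts are compared, and
integers are added to them, entry by entry. A column $\mat p$ has shifted degree
$\cdeg_{\vec s}\mat p=\max_i(\deg p_i+s_i)$. For a matrix, $\cdeg_{\vec s}$ is the
list of the shifted degrees of its columns, and a zero shift is omitted. Thus
$\cdeg_{\vec s}\mat A\le\vec t$ means $\deg a_{ij}\le t_j-s_i$ for all $i,j$, and so
\begin{equation}\label{eq:compose}
\cdeg_{\vec s}\mat A\le\vec t\ \text{ and }\ \cdeg_{\vec t}\mat B\le\vec u
\quad\Longrightarrow\quad \cdeg_{\vec s}(\mat A\mat B)\le\vec u .
\end{equation}

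Rational functions are expanded in decreasing powers of $x$, their degree being
the largest exponent present. For a rational matrix $\mat Z$ and a shift
$\vec s\ge0$, let $[\mat Z]_{\vec s}$ be obtained by keeping in row $i$ only the
terms in $x^{-1},\dots,x^{-s_i}$. We write $[\mat Z]_e$ when every $s_i$ equals $e$.

Once an integer $e\ge1$ is fixed, $\mat E_{\vec s}$ denotes the block diagonal
matrix whose $i$th block is the column
$[1,x^e,\dots,x^{\lfloor s_i/e\rfloor e}]^T$. If $\mat A$ is polynomial and
$\cdeg\mat A\le\vec s$, then cutting its entries into pieces of $e$ coefficients
gives $\mat A=\bar{\mat A}\mat E_{\vec s}$ with $\deg\bar{\mat A}<e$. This turns a
product with unbalanced degrees into a balanced one. Part (a) below is a form of
\cite[Theorem~3.7]{ZLS12}.

\begin{lem}\label{lem:product}
Suppose all matrices have dimensions $O(m)$, the shifts $\vec s,\vec t\ge0$ have
sums in $O(me)$, and $\mat B$ is a polynomial matrix with
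$\cdeg_{\vec s}\mat B\le\vec t$. In $\softO(m^\omega e)$ operations we can compute
\begin{enumerate}
\item[(a)] $\mat A\mat B$, given a polynomial matrix $\mat A$ with
$\cdeg\mat A\le\vec s$;
\item[(b)] $[\mat B\mat Z]_{\vec s}$, given $[\mat Z]_{\vec t}$ for a rational
matrix $\mat Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Both $\mat E_{\vec s}$ and $\mat E_{\vec t}$ have $O(m)$ rows. By (\ref{eq:compose})
we have $\cdeg(\mat E_{\vec s}\mat B)\le\vec t$, so copying coefficients gives
$\mat E_{\vec s}\mat B=\bar{\mat B}\mat E_{\vec t}$ with $\deg\bar{\mat B}<e$. For (a)
use $\mat A\mat B=(\bar{\mat A}\bar{\mat B})\mat E_{\vec t}$.

For (b), row $j$ of $\mat Z-[\mat Z]_{\vec t}$ is a polynomial row plus terms of
degree less than $-t_j$. Its product with $b_{ij}$ is a polynomial row plus terms
of degree less than $-s_i$. We may therefore replace $\mat Z$ by
$[\mat Z]_{\vec t}$. Every coefficient of $[\mat B\mat Z]_{\vec s}$ now appears in
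\[
[\mat E_{\vec s}\mat B\mat Z]_e=\big[\,\bar{\mat B}\,[\mat E_{\vec t}\mat Z]_{2e}\,\big]_e .
\]
In each case the work is one product in dimension $O(m)$ and degree $O(e)$.
\end{proof}

\subsection{Order Bases}

Our second tool is the basic divide and conquer algorithm for order bases, due to
Beckermann and Labahn \cite{BL94} and Giorgi, Jeannerod and Villard \cite{GJV03}.

\begin{lem}\label{lem:order}
Let $\mat A\in\K[x]^{m\times k}$ with $m\le k$, let $\sigma\ge1$ and let
$\vec s\in\mathbb Z^k$. In $\softO(k^\omega\sigma)$ operations we can compute
$\mat P\in\K[x]^{k\times k}$, of degree at most $\sigma$, and a shift $\vec t$ such
that
\begin{enumerate}
\item[(a)] the columns of $\mat P$ are a basis of
$\{\mat p\in\K[x]^k\mid\mat A\mat p\equiv0\bmod x^\sigma\}$;
\item[(b)] $\cdeg_{\vec s}(\mat P\mat v)=\cdeg_{\vec t}\mat v$ for all
$\mat v\in\K[x]^k$, and in particular $\cdeg_{\vec s}\mat P=\vec t$;
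\item[(c)] $\det\mat P=x^{|\vec t|-|\vec s|}$ and $|\vec t|\le|\vec s|+m\sigma$.
\end{enumerate}
We call $(\mat P,\vec t\,)$ an \emph{order basis} for $(\mat A,\sigma,\vec s)$.
\end{lem}
\begin{proof}
Let $\sigma=1$ and number the columns so that $\vec s$ is nondecreasing. Call $j$ a
pivot if column $j$ of $\mat A(0)$ is not in the span of the earlier columns. If $j$
is a pivot, column $j$ of $\mat P$ is $x$ times the unit vector $\mat e_j$, and
$t_j=s_j+1$. Otherwise it is the vector $\mat e_j-\sum c_i\mat e_i$ in the kernel of
$\mat A(0)$, summed over the pivots $i<j$, and $t_j=s_j$. All this is read from the
reduced row echelon form of $\mat A(0)$. Modulo the non-pivot columns of $\mat P$,
any solution is supported on the pivots, and is then divisible by $x$. This gives
(a). The matrix $x^{\vec s}\mat Px^{-\vec t}$ is unit triangular over $\K[1/x]$ and so
preserves degrees, which gives (b). Part (c) holds because $\mat P$ is triangular
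and there are at most $m$ pivots.

For $\sigma>1$ put $\tau=\lceil\sigma/2\rceil$. Compute $(\mat P_1,\vec u)$ for
$(\mat A,\tau,\vec s)$, then $(\mat P_2,\vec t\,)$ for
$(x^{-\tau}\mat A\mat P_1,\sigma-\tau,\vec u)$. Each of (a), (b), (c) passes to
$\mat P=\mat P_1\mat P_2$. Only $\mat A\bmod x^\sigma$ matters, so the work outside the
two recursive calls is two products of degree $O(\sigma)$.
\end{proof}

\section{Determining the Diagonal Entries and a Kernel Basis}\label{sec:diag}

Let $\mat A\in\K[x]^{m\times k}$ have rank $m$. A \emph{kernel basis} of $\mat A$ is a
$k\times(k-m)$ matrix, empty if $k=m$, whose columns are a basis of the module
$\{\mat p\in\K[x]^k\mid\mat A\mat p=0\}$. Among the vectors of the column module
$\mat A\K[x]^k$, consider those whose first $i-1$ entries vanish. Their $i$th entries
form a nonzero ideal. We call the list of the monic generators of these $m$ ideals
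the \emph{Hermite diagonal} of $\mat A$. It depends only on the column module, so for
$\mat A=\mat F$ it is $(h_{11},\dots,h_{nn})$.

One reversed order basis leaves fewer than $2m$ nonzero columns without changing
the column module. For $m=1$ it computes a gcd.

\begin{lem}\label{lem:compress}
Let $\mat A\in\K[x]^{m\times k}$ have rank $m$, with $\cdeg\mat A\le\vec s$ and
$\vec s\ge0$. Put $\sigma=\lfloor|\vec s|/m\rfloor+1$ and
$\mat A^*=\mat A(1/x)\,x^{\vec s}$, and let $(\mat P,\vec t\,)$ be an order basis for
$(\mat A^*,\sigma,\vec s)$. Then
\[
\mat U=x^{-\vec s}\,\mat P(1/x)\,x^{\vec t}
\]
is unimodular and $\cdeg_{\vec s}\mat U\le\vec t$. Permute and partition the columns,
$\mat U=[\mat U_0,\mat U_1]$, so that $\mat A\mat U=[0,\mat G]$ where $\mat G$ has $\ell$
columns, all nonzero, and write $\vec t=(\vec t_0,\vec g+\sigma)$ accordingly. Then
$\cdeg\mat G\le\vec g$, both $\vec t_0$ and $\vec g$ are nonnegative, $m\le\ell<2m$, and
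\begin{equation}\label{eq:count}
|\vec t_0|+|\vec g|+(\ell-m)\sigma\le|\vec s| .
\end{equation}
\end{lem}
\begin{proof}
Since $\cdeg_{\vec s}\mat P=\vec t$, the matrix $\mat U$ is polynomial and
$\vec t\ge0$. Since $\mat P(1/x)$ has degree at most $0$, we have
$\cdeg_{\vec s}\mat U\le\vec t$. Lemma~\ref{lem:order}(c) gives $\det\mat U=1$. Next,
$\mat A\mat U=(\mat A^*\mat P)(1/x)\,x^{\vec t}$ and $x^\sigma$ divides $\mat A^*\mat P$, so
$\cdeg(\mat A\mat U)\le\vec t-\sigma$. Hence $0\le\cdeg\mat G\le\vec g$. Inequality
(\ref{eq:count}) restates $|\vec t|\le|\vec s|+m\sigma$. It gives
$(\ell-m)\sigma\le|\vec s|<m\sigma$, so $\ell<2m$. Finally $\ell\ge m$ because $\mat G$
has rank $m$.
\end{proof}

Algorithm~\ref{alg:elim} alternates this step with a splitting of the rows.

\begin{algorithm}[ht]
\caption{$\elim(\mat A,\vec s)$}\label{alg:elim}
\begin{algorithmic}[1]
\REQUIRE $\mat A\in\K[x]^{m\times k}$ of rank $m$, and $\vec s\ge0$ with
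$\cdeg\mat A\le\vec s$.
\ENSURE $(\mat h,\mat N,\vec u)$: the Hermite diagonal of $\mat A$, a kernel basis of
$\mat A$, and a shift $\vec u\ge0$ with $\cdeg_{\vec s}\mat N\le\vec u$ and
$|\vec u|\le|\vec s|$.
\STATE Compute $\sigma,\mat U_0,\mat U_1,\mat G,\vec t_0,\vec g$ as in
Lemma~\ref{lem:compress};
\STATE \textbf{if} $m=1$ \textbf{then return}
$(\mat G\text{ made monic},\ \mat U_0,\ \vec t_0)$;
\STATE Split $\mat G$ into its first $\lceil m/2\rceil$ rows $\mat G_u$ and its other
rows $\mat G_d$;
\STATE $(\mat h_1,\mat N_1,\vec u_1):=\elim(\mat G_u,\vec g)$;
\STATE $(\mat h_2,\mat N_2,\vec u_2):=\elim(\mat G_d\mat N_1,\vec u_1)$;
\STATE \textbf{return} $\big((\mat h_1,\mat h_2),\ [\mat U_0,\ \mat U_1\mat N_1\mat N_2],\
(\vec t_0,\vec u_2+\sigma)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{exmp}\label{ex:one}
The matrix
\[
\mat F=\begin{bmatrix}x^2+x&x^2\\ x^2+x+2&x^2+x+1\end{bmatrix}
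\]
over $\mathbb Z_7[x]$ is singular at $x=0$ and is not column reduced. Apply
Lemma~\ref{lem:compress} to its first row $\mat A$, with $\vec s=(2,2)$. Then
$\sigma=5$ and $\mat A^*=[1+x,\ 1]$, and we may take
\[
\mat P=\begin{bmatrix}1&x^4\\-x-1&-x^4\end{bmatrix},\quad \vec t=(3,6),\quad
\mat U=\begin{bmatrix}x&1\\-x-1&-1\end{bmatrix},\quad \mat A\mat U=[0,\ x].
\]
The first column of $\mat U$ is a kernel basis of $\mat A$, and the second row of
$\mat F$ maps it to $-x^2-1$. The Hermite diagonal of $\mat F$ is thus $(x,\ x^2+1)$.
\qed
\end{exmp}

\begin{thm}\label{thm:diag}
Algorithm~\ref{alg:elim} is correct, and for $k\in O(m)$ it uses
$\softO(m^{\omega-1}(|\vec s|+m))$ field operations. In particular, the diagonal of
the Hermite form of a nonsingular $\mat F\in\K[x]^{n\times n}$ with average column
degree $s$ can be computed deterministically in $\softO(n^\omega(s+1))$ field
operations.
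\end{thm}
\begin{proof}
As $\mat U$ is unimodular, $\mat A$ and $\mat G$ have the same Hermite diagonal, and a
kernel basis $\mat M$ of $\mat G$ gives the kernel basis $[\mat U_0,\mat U_1\mat M]$ of
$\mat A$. If $m=1$ then $\ell=1$, so $\mat G$ is a single nonzero polynomial, and
$|\vec t_0|\le|\vec s|$ by (\ref{eq:count}). This settles the base case.

Let $m>1$ and use induction. Over $\K(x)$ the map $\mat G$ is onto, so $\mat G_u$ and
$\mat G_d\mat N_1$ have full row rank. Also $\cdeg(\mat G_d\mat N_1)\le\vec u_1$ by
(\ref{eq:compose}). Both recursive calls are therefore valid. The vectors of the
column module of $\mat G$ with zero upper part are exactly the vectors
\[
\mat G\mat N_1\mat v=\begin{bmatrix}0\\ \mat G_d\mat N_1\mat v\end{bmatrix}
\]
with $\mat v$ polynomial. Hence $\mat G$ has Hermite diagonal $(\mat h_1,\mat h_2)$ and
kernel basis $\mat N_1\mat N_2$. By (\ref{eq:compose}) we have
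$\cdeg_{\vec s}(\mat U_1\mat N_1\mat N_2)\le\vec u_2+\sigma$. The shift $\vec u_2$ has
$\ell-m$ entries and $|\vec u_2|\le|\vec u_1|\le|\vec g|$, so by (\ref{eq:count}) the
returned shift has sum at most $|\vec s|$.

For the cost, each recursive call has at least $m/3$ rows and fewer than $2m$
columns, so $k\in O(m)$ holds uniformly throughout. A call computes one order basis
of order $\sigma$ and the products $\mat A\mat U$, $\mat G_d\mat N_1$, $\mat N_1\mat N_2$
and $\mat U_1(\mat N_1\mat N_2)$. Lemma~\ref{lem:product}(a) applies to these with
$e=\sigma$ and the pairs of shifts
\[
(\vec s,\vec t\,),\qquad(\vec g,\vec u_1),\qquad(\vec u_1,\vec u_2),\qquad
(\vec g+\sigma,\vec u_2+\sigma),
\]
all of which have sum at most $2m\sigma$. The call thus costs $\softO(m^\omega\sigma)$,
apart from recursion. By (\ref{eq:count}), no call receives a shift whose sum exceeds
the initial sum $\xi$. The total cost $T$ therefore satisfies
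\begin{equation}\label{eq:rec}
T(m)\le T(\lceil m/2\rceil)+T(\lfloor m/2\rfloor)+\softO\big(m^{\omega-1}(\xi+m)\big),
\qquad T(1)\in\softO(\xi+1).
\end{equation}
There are $O(\log m)$ levels, and the row dimensions on each level add up to at most
$m$. Since $\omega\ge2$ we get $T(m)\in\softO(m^{\omega-1}(\xi+m))$. For the last claim
take $\vec s=\cdeg\mat F$.
\end{proof}

\section{Hermite Normal Form}\label{sec:hermite}

Throughout this section $\mat F\in\K[x]^{n\times n}$ is nonsingular of degree at most
$d$, where $d\ge1$. Theorem~\ref{thm:diag} provides the degrees
$\delta_i=\deg h_{ii}$, and $|\vec\delta|=\deg\det\mat F\le nd$.

\subsection{Hermite Form via an Order Basis}

Once $\vec\delta$ is known, it is enough to find any basis of the $\K$-vector space
\[
\mathcal V=\{\mat p\in\mat F\K[x]^n\mid\deg p_i\le\delta_i\text{ for all }i\}.
\]
This observation is essentially \cite[Lemma~8]{GS11}.

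\begin{lem}\label{lem:normalize}
The space $\mathcal V$ has dimension $n$. If the columns of $\mat B$ are a basis of
$\mathcal V$ and $L$ is the constant term of $x^{-\vec\delta}\mat B$, then
$\mat H=\mat BL^{-1}$.
\end{lem}
\begin{proof}
The matrix $x^{-\vec\delta}\mat H$ is the identity plus terms of negative degree, so
$x^{-\vec\delta}\mat H\mat v$ has the same degree as $\mat v$. For polynomial $\mat v$ it
follows that $\mat H\mat v\in\mathcal V$ if and only if $\mat v$ is constant. Thus
$\mat B=\mat HM$ for an invertible constant matrix $M$, and the constant term of
$x^{-\vec\delta}\mat B$ is $M$.
\end{proof}

We now describe $\mathcal V$ by a congruence of order $2d$. Let $\mat E$ be the
transpose of $\mat E_{\vec\delta}$, formed with $e=d$. Its columns are the vectors
$x^{jd}\mat e_i$ with $0\le jd\le\delta_i$, and there are at most $2n$ of them. The
map $\mat q\mapsto\mat E\mat q$ is a bijection from the polynomial vectors
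$\mat q=(q_{ij})$ satisfying
\begin{equation}\label{eq:bounds}
\deg q_{ij}\le\beta_{ij}:=\min(d-1,\ \delta_i-jd)
\end{equation}
to the polynomial vectors $\mat p$ with $\deg p_i\le\delta_i$ for all $i$. Define the
polynomial matrix
\[
\mat C=x^{2d}\,[\mat F^{-1}\mat E]_{2d}.
\]

\begin{lem}\label{lem:test}
Let $\mat q$ satisfy (\ref{eq:bounds}). Then $\mat E\mat q\in\mathcal V$ if and only if
$\mat C\mat q\equiv\mat r\bmod x^{2d}$ for some, necessarily unique,
$\mat r\in\K[x]^n$ of degree less than $d$.
\end{lem}
\begin{proof}
Put $\mat p=\mat E\mat q$. If $\mat p\in\mathcal V$ then $\mat F^{-1}\mat p$ is polynomial,
so $[\mat F^{-1}\mat p]_d=0$. Conversely, if $[\mat F^{-1}\mat p]_d=0$ then
$\mat F^{-1}\mat p=\mat v+\mat z$ with $\mat v$ polynomial and $\deg\mat z<-d$. The
polynomial vector $\mat p-\mat F\mat v=\mat F\mat z$ has negative degree, so it is zero
and $\mat p\in\mathcal V$.

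Since $\deg\mat q<d$, we have $[\mat F^{-1}\mat p]_d=[x^{-2d}\mat C\mat q]_d$. This
vanishes exactly when $\mat C\mat q$ has no terms of degrees $d,\dots,2d-1$.
\end{proof}

\begin{exmp}
In Example~\ref{ex:one} we have $d=2$ and $\vec\delta=(1,2)$, so
$\vec\beta=(1,1,0)$ and
\[
\mat E=\begin{bmatrix}1&0&0\\0&1&x^2\end{bmatrix},\quad
\mat C=\begin{bmatrix}
x^3+x^2-1&-x^3+x&x^3-x\\
-x^3-x^2-x+1&x^3+x^2-x-1&-x^3-x^2+x+1
\end{bmatrix}.
\]
The vectors $\mat q$ satisfying (\ref{eq:bounds}) for which $\mat C\mat q$ has no terms
in $x^2$ or $x^3$ are spanned by $[x,1,0]^T$ and $[0,1,1]^T$. Their images under
$\mat E$ are the columns of
$\mat H=\left[\begin{smallmatrix}x&0\\1&x^2+1\end{smallmatrix}\right]$. \qed
\end{exmp}

\subsection{Efficient Expansion of the Inverse}\label{sec:expand}

It remains to find $\mat C$. The shifts returned by Algorithm~\ref{alg:elim} serve
here twice, as degree bounds and as the precisions needed in the recursive calls.

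\begin{lem}\label{lem:expand}
If $\mat A\in\K[x]^{m\times m}$ is nonsingular and $\cdeg\mat A\le\vec s$, then
$[\mat A^{-1}]_{\vec s}$ can be computed in $\softO(m^{\omega-1}(|\vec s|+m))$ field
operations.
\end{lem}
\begin{proof}
For $m=1$ this is the inversion of a power series in $1/x$. Otherwise split $\mat A$
into its first $\lceil m/2\rceil$ rows $\mat A_u$ and its other rows $\mat A_d$. Let
$(\mat N_1,\vec u_1)$ and $(\mat N_2,\vec u_2)$ be the kernel bases and shifts returned
by $\elim(\mat A_d,\vec s)$ and $\elim(\mat A_u,\vec s)$, respectively. The matrices
$\mat B_1=\mat A_u\mat N_1$ and $\mat B_2=\mat A_d\mat N_2$ are square, and they are
nonsingular because each $\mat A\mat N_i$ has independent columns. We have
\[
\mat A\,[\mat N_1,\ \mat N_2]=\begin{bmatrix}\mat B_1&0\\0&\mat B_2\end{bmatrix},
\qquad\text{and so}\qquad
\mat A^{-1}=[\mat N_1\mat B_1^{-1},\ \mat N_2\mat B_2^{-1}].
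\]
From $\cdeg_{\vec s}\mat N_i\le\vec u_i$ and (\ref{eq:compose}) we get
$\cdeg\mat B_i\le\vec u_i$. We can therefore compute $\mat B_i$ by
Lemma~\ref{lem:product}(a), then $[\mat B_i^{-1}]_{\vec u_i}$ recursively, and then
$[\mat N_i\mat B_i^{-1}]_{\vec s}$ by Lemma~\ref{lem:product}(b), taking
$e=\lfloor|\vec s|/m\rfloor+1$. Since $|\vec u_i|\le|\vec s|$, Theorem~\ref{thm:diag}
and Lemma~\ref{lem:product} show that the cost again satisfies (\ref{eq:rec}).
\end{proof}

\begin{thm}\label{thm:main}
Over any field $\K$, the Hermite normal form of a nonsingular matrix
$\mat F\in\K[x]^{n\times n}$ of degree at most $d$, where $d\ge1$, can be computed
deterministically in $\softO(n^\omega d)$ field operations.
\end{thm}
\begin{proof}
There are four steps, each of cost $\softO(n^\omega d)$.
\begin{enumerate}
\item Find $\vec\delta$ by Theorem~\ref{thm:diag}.

\item Apply Lemma~\ref{lem:expand} to $\mat F^T$ with the shift $\vec\delta+2d$, whose
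sum is at most $3nd$. This gives the terms in $x^{-1},\dots,x^{-\delta_i-2d}$ of column
$i$ of $\mat F^{-1}$, for every $i$. The coefficients of $\mat C$ are among these.

\item Compute an order basis $(\mat P,\vec t\,)$ for the matrix $[\mat C,-\mat I]$, which
has at most $3n$ columns, with order $2d$ and shift $-(\vec\beta,d-1,\dots,d-1)$. By
Lemma~\ref{lem:test}, the map $(\mat q,\mat r)\mapsto\mat E\mat q$ is an isomorphism from
the space of solutions of shifted degree at most $0$ onto $\mathcal V$. By
Lemma~\ref{lem:order}(a) and (b), these solutions are the vectors $\mat P\mat v$ with
$\cdeg_{\vec t}\mat v\le0$. They have as a $\K$-basis the vectors $x^a\mat P\mat e_j$ with
$0\le a\le-t_j$. The images of these form a basis $\mat B$ of $\mathcal V$, and in
particular there are $n$ of them.

\item Return $\mat H=\mat BL^{-1}$ as in Lemma~\ref{lem:normalize}. The coefficients of
$\mat B$ form a constant matrix with $|\vec\delta|+n\le2nd$ rows and $n$ columns, so this
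takes one inversion and at most $2d$ products of $n\times n$ constant matrices.
\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
As in \cite{GSSV12,LNZ17}, partial linearization replaces $d$ in
Theorem~\ref{thm:main} by $s+1$, where $s$ is the average column degree. Put
$\vec s=\cdeg\mat F$ and $e=\lfloor s\rfloor+1$, and write
$\mat F=\bar{\mat F}\mat E_{\vec s}$. Let $\mat T$ have one row
$x^e\mat e_a^T-\mat e_{a+1}^T$ for each pair of consecutive rows $a,a+1$ in a block of
$\mat E_{\vec s}$, so that $\mat E_{\vec s}$ is a kernel basis of $\mat T$. Then
$\left[\begin{smallmatrix}\mat T\\ \bar{\mat F}\end{smallmatrix}\right]$ is square and
nonsingular, of dimension at most $2n$ and degree at most $e$. The vectors of its
column module with zero upper part are the vectors
$\left[\begin{smallmatrix}0\\ \mat F\mat v\end{smallmatrix}\right]$. Hence $\mat H$ is the
trailing $n\times n$ block of its Hermite form.
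\end{rem}

\section{Conclusion}\label{sec:concl}

We have derived the deterministic $\softO(n^\omega d)$ bound for the Hermite form of a
nonsingular matrix from order bases and multiplication. Working at infinity makes the
elimination unimodular, so that the diagonal comes with the kernel. Keeping only
negative powers of $x$ in the inverse removes the need for a reduced input or for a
point at which the input is invertible. We have not tried to minimize logarithmic
factors, and we have not reproved the finer bound of \cite{LNZ17} in terms of the
generic determinant degree. It would be interesting to know whether Popov forms for
arbitrary shifts admit an equally short treatment.

\end{document}
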